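# Asymptotic normality of the Bernstein copula regression estimator without sample splitting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A regression function can be estimated by inserting a Bernstein copula density estimator of degree $k$ and the empirical marginals into its copula representation. Bouezmarni, Funke and Camirand Lemyre stated a normal limit for a sample-split version of this estimator, with a smooth copula density and $k\sim n^\alpha$, $2/(d+4)<\alpha<1/2$. We treat the unsplit estimator, for continuous marginals and any number $d$ of covariates that have a copula density.

Under a second moment condition and local conditions on the joint copula density, the estimator is asymptotically normal around an explicit deterministic centering whenever $k\to\infty$ and $k=o(n^{2/d})$. This upper limit cannot be raised. Under additional smoothness we obtain the bias, and confidence intervals with length of order $n^{-2/(d+4)}$. If the response has a moment of order greater than two and $n^{2/(d+2)}\lesssim k=o(n^{2/d})$, the normal limit holds at almost every point with no condition on the dependence between response and covariates. For one covariate and diverging degrees, both ends of this last range are sharp.

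**Key words:** Nonparametric regression; Bernstein copula; empirical beta copula; ranks; asymptotic normality; confidence intervals.

## 1 Introduction

By the theorem of (Sklar 1959), the conditional mean of a response $Y$ given covariates $\boldsymbol X\in\mathbb R^d$ is determined by a copula and the marginal distributions. (Noh, El Ghouch, and Bouezmarni 2013) turned this into an estimator by fitting a parametric copula. (Dette, Van Hecke, and Volgushev 2014) showed how badly that estimator can fail when the family is wrong.

(Bouezmarni, Funke, and Camirand Lemyre 2014), hereafter BFC, used instead the Bernstein copula density estimator of (Sancetta and Satchell 2004). They regarded the limit law of the resulting regression estimator as hardly tractable, because the same observations enter both the copula and the average. Their Theorems 3.2 and 3.3 therefore concern a version in which the sample is split. They assume a twice continuously differentiable copula density, three moments, further tail conditions, and a degree $k\sim n^\alpha$ with $2/(d+4)<\alpha<1/2$. This range leaves out the degree that balances bias and variance.

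The closest result without splitting is that of (Janssen, Swanepoel, and Veraverbeke 2016). For one covariate and a smooth copula, they prove asymptotic normality of Bernstein estimators of the conditional distribution and its regression functionals. Also for one covariate, (Schärer and Trutschnig 2026) prove strong consistency for degrees $n^\alpha$, $\alpha<1/2$, when the copula has a continuous Markov kernel. (Nagler and Vatter 2024) give a general theory of copula-based estimating equations under conditions on the copula estimator. For a kernel smoother of the ranks of one covariate, (Stute 1984) proved a normal limit at almost every point. That theorem is the model for our Theorem 3.2, although his estimator does not smooth the response.

In this paper we derive an i.i.d. representation of the unsplit estimator in every dimension. Under local conditions it holds for all diverging degrees $k=o(n^{2/d})$, a range that cannot be enlarged. For $d=1$ this replaces $2/5<\alpha<1/2$ by $0<\alpha<2$. When also $k\gtrsim n^{2/(d+2)}$ and $Y$ has more than two moments, the local conditions can be dropped at almost every point, and the copula of $(Y,\boldsymbol X)$ may be singular. For $d=1$ the threshold $n^{2/3}$ is exact. The main idea is to control the reuse of the sample through the monotonicity of the quantile function of $Y$, rather than through derivatives of the copula.

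Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Regression estimator based on the full sample

Let $(Y_i,\boldsymbol X_i)$, $i=1,\dots,n$, be i.i.d. copies of $(Y,\boldsymbol X)$, with continuous marginal distribution functions $F_0,F_1,\dots,F_d$. Write $\boldsymbol F(\boldsymbol x)=(F_1(x_1),\dots,F_d(x_d))$ and
$$U=F_0(Y),\qquad \boldsymbol V=\boldsymbol F(\boldsymbol X),\qquad Q=F_0^{-1},\qquad \varphi(t)=t(1-t).$$
Thus $Y=Q(U)$ almost surely. Put $\mu(\boldsymbol v)=\mathbb E(Y\mid \boldsymbol V=\boldsymbol v)$, $\sigma^2(\boldsymbol v)=\operatorname{Var}(Y\mid \boldsymbol V=\boldsymbol v)$ and $\varepsilon=Y-\mu(\boldsymbol V)$. We estimate $m(\boldsymbol x)=\mu(\boldsymbol u)$ at a point with $\boldsymbol u=\boldsymbol F(\boldsymbol x)\in(0,1)^d$.

Let $F_n$ and $F_{n0},\dots,F_{nd}$ be the joint and marginal empirical distribution functions, and put $\hat u_r=F_{nr}(x_r)$. Let $C_n=F_n(F_{n0}^{-1},\dots,F_{nd}^{-1})$ be the empirical copula and $P_{k,l}(t)=\binom kl t^l(1-t)^{k-l}$. The Bernstein copula density estimator is
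$$c_{k,n}(v_0,\boldsymbol v)=\sum_{l_0,\dots,l_d=0}^k C_n\Big(\frac{l_0}k,\dots,\frac{l_d}k\Big)\prod_{r=0}^dP'_{k,l_r}(v_r).$$
Let $c^{\boldsymbol X}_{k,n}$ be its analogue for the covariates. The unsplit estimator of BFC is
$$\hat m_n(\boldsymbol x)=\frac1{n\,c^{\boldsymbol X}_{k,n}(\hat{\boldsymbol u})}\sum_{i=1}^nY_i\,c_{k,n}(F_{n0}(Y_i),\hat{\boldsymbol u}),\tag{1}$$
with $0/0=0$. For $s\in[0,1)$ and $t\in[0,1]$ define
$$K(s,t)=\sum_{l=0}^k\mathbb 1(s<l/k)P'_{k,l}(t)=kP_{k-1,\lfloor ks\rfloor}(t).\tag{2}$$
This is a probability density in each argument. Let $\hat U_j$ and $\hat V_{jr}$ equal $(\text{rank}-1)/n$ for $Y_j$ and $X_{jr}$ respectively. Then (1) becomes
$$\hat m_n(\boldsymbol x)=\frac{\sum_j\hat W_j\,\hat g(\hat U_j)}{\sum_j\hat W_j},\qquad \hat W_j=\prod_{r=1}^dK(\hat V_{jr},\hat u_r),\qquad \hat g(s)=\frac1n\sum_{i}Y_iK(s,F_{n0}(Y_i)).$$
Its population counterpart is
$$m_k(\boldsymbol x)=\frac{\mathbb E[W(\boldsymbol V)g_k(U)]}{\mathbb E\,W(\boldsymbol V)},\qquad W(\boldsymbol v)=\prod_{r=1}^dK(v_r,u_r),\qquad g_k(s)=\int_0^1Q(t)K(s,t)\,dt.$$
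We write $W_j=W(\boldsymbol V_j)$, and $N=nk^{-d/2}$ for the effective sample size.

## 3 Main results

**Assumption A:**

**(A.1)** The marginals are continuous, $\mathbb EY^2<\infty$, and $\boldsymbol V$ has a density $c^{\boldsymbol X}$. The last condition is automatic if $d=1$.

**(A.2)** $k=k_n\to\infty$ and $N\to\infty$.

**(A.3)** For some ball $B$ centered at $\boldsymbol u$ and some $\gamma\in[0,1/4)$, the vector $(U,\boldsymbol V)$ has a density $c$ on $(0,1)\times B$ such that:

- (i) $\varphi(t)^{\gamma}c(t,\boldsymbol v)$ is bounded and $\mathbb E[Y^2\varphi(U)^{-\gamma}]<\infty$;
- (ii) $c(t,\cdot)$ is continuous at $\boldsymbol u$ for almost every $t$, and $c^{\boldsymbol X}(\boldsymbol u)>0$;
- (iii) if $d=1$, then $\mu(v)-\mu(u)=o(|v-u|^{1/2})$ as $v\to u$.

On $B$ we use the versions of $c^{\boldsymbol X}$, $\mu$ and $\sigma^2$ computed from $c$.

**(A.4)** On $B$, $c^{\boldsymbol X}$ is once and $\mu$ is twice continuously differentiable. The derivative $c_0=\partial c/\partial t$ is continuous on $(0,1)\times B$. Moreover, $\varphi(t)|c_0(t,\boldsymbol v)|\le\omega(t)$ there, for a concave $\omega$ with $\int_{0<F_0<1}\omega(F_0(y))\,dy<\infty$.

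Assumption (A.4) is needed only to expand the bias. The asymptotic variance is
$$\tau^2(\boldsymbol x)=\frac{\sigma^2(\boldsymbol u)}{c^{\boldsymbol X}(\boldsymbol u)\prod_{r=1}^d\sqrt{4\pi\varphi(u_r)}}.$$

**Theorem 3.1.** *Under (A.1), (A.2) and (A.3),*
$$\hat m_n(\boldsymbol x)-m_k(\boldsymbol x)=\frac1{n\,c^{\boldsymbol X}(\boldsymbol u)}\sum_{j=1}^nW_j\varepsilon_j+o_p(N^{-1/2}),\tag{3}$$
$$\sqrt{nk^{-d/2}}\,\{\hat m_n(\boldsymbol x)-m_k(\boldsymbol x)\}\xrightarrow{d}\mathcal N(0,\tau^2(\boldsymbol x)),\tag{4}$$
*and $m_k(\boldsymbol x)\to m(\boldsymbol x)$. If (A.4) also holds, then $m_k(\boldsymbol x)=m(\boldsymbol x)+b(\boldsymbol x)/k+o(1/k)$, where, with derivatives evaluated at $\boldsymbol u$,*
$$\begin{aligned}b(\boldsymbol x)={}&\sum_{r=1}^d\Big[(\tfrac12-u_r)\partial_r\mu+\varphi(u_r)\big(\tfrac12\partial_r^2\mu+\partial_r\mu\,\partial_r\log c^{\boldsymbol X}\big)\Big]\\&-\frac1{2c^{\boldsymbol X}(\boldsymbol u)}\int_{0<F_0<1}\varphi(F_0(y))\,c_0(F_0(y),\boldsymbol u)\,dy.\end{aligned}\tag{5}$$

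The next theorem removes (A.3) when the degree is large enough.

**Theorem 3.2.** *Assume (A.1) and $\mathbb E|Y|^p<\infty$ for some $p>2$. There is a set $\mathcal X$ with $\mathbb P(\boldsymbol X\in\mathcal X)=1$ such that (3) and (4) hold, and $m_k(\boldsymbol x)\to m(\boldsymbol x)$, for every $\boldsymbol x\in\mathcal X$ and every sequence of degrees with*
$$n^{2/(d+2)}=O(k),\qquad k=o(n^{2/d}).$$
*If in addition $\mu(\boldsymbol v)-\mu(\boldsymbol u)=O(|\boldsymbol v-\boldsymbol u|)$ as $\boldsymbol v\to\boldsymbol u$, and $N\log^6k=o(k)$, then $m_k(\boldsymbol x)$ may be replaced by $m(\boldsymbol x)$ in (3) and (4).*

The following theorem shows that the upper restriction on $k$ is necessary, and that for $d=1$ so is the lower one.

**Theorem 3.3.** *Let $k\to\infty$.*

1. *Assume (A.1) and $Y\ge0$. Let $\boldsymbol x$ satisfy (A.3) or belong to the set $\mathcal X$ of Theorem 3.2, and let $\tau^2(\boldsymbol x)>0$. Then (4) fails unless $k=o(n^{2/d})$.*
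2. *Let $d=1$ and $\liminf k/n^{2/3}=0$. There is a distribution with uniform marginals and a continuous positive density on $[0,1]^2$ with the following property. For every $x$ in a set of positive measure, no constants $a_n$ make $\sqrt N\{\hat m_n(x)-a_n\}$ bounded in probability.*

Thus, for one covariate and diverging degrees, (4) holds almost everywhere for all distributions with continuous marginals and more than two moments exactly when $n^{2/3}=O(k)$ and $k=o(n^2)$.

For inference we combine two degrees, as (Leblanc 2010) did for Bernstein density estimators. Indicate the degree by a superscript, let $\pi_j=\hat W_j/\sum_i\hat W_i$, and put
$$\tilde m_n=2\hat m_n^{(2k)}(\boldsymbol x)-\hat m_n^{(k)}(\boldsymbol x),\qquad \tilde s_n^2=\sum_{j}\big(2\pi_j^{(2k)}-\pi_j^{(k)}\big)^2(Y_j-\tilde m_n)^2.$$

**Corollary 3.4.** *Assume (A.1)–(A.4), $\tau^2(\boldsymbol x)>0$ and $n^{2/(d+4)}=O(k)$. Then*
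$$\sqrt N\{\hat m_n(\boldsymbol x)-m(\boldsymbol x)-b(\boldsymbol x)/k\}\xrightarrow d\mathcal N(0,\tau^2(\boldsymbol x)),\qquad \frac{\tilde m_n-m(\boldsymbol x)}{\tilde s_n}\xrightarrow d\mathcal N(0,1),$$
*and $N\tilde s_n^2\to\lambda_d\,\tau^2(\boldsymbol x)$ in probability, where $\lambda_d=1+2^{2+d/2}-4(4/3)^{d/2}$.*

For $k\asymp n^{2/(d+4)}$ this gives asymptotically exact pointwise intervals with length of order $n^{-2/(d+4)}$. That is the optimal estimation rate for twice differentiable regression functions (Stone 1980).

**Remark 1.** Suppose that $c$ is twice continuously differentiable on $[0,1]^{d+1}$, as in BFC, and that $\mathbb EY^2<\infty$. Then (A.3) and (A.4) hold wherever $c^{\boldsymbol X}(\boldsymbol u)>0$, with $\gamma=0$ and $\omega$ a multiple of $\varphi$. For $d\le4$, (A.2) contains the range of degrees of BFC. For $d\ge5$ their range includes $\alpha\ge2/d$, which Theorem 3.3 excludes for (1). ■

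**Remark 2.** For $d=1$, $\tau^2$ is the variance stated in BFC. For $d>1$, their formula has $\mathbb E(Y^2\mid\boldsymbol V=\boldsymbol u)-c^{\boldsymbol X}(\boldsymbol u)m(\boldsymbol x)^2$ in place of $\sigma^2(\boldsymbol u)$, and this can be negative. We do not use their theorems, and we do not study the split estimator. ■

**Remark 3.** For $d=1$, BFC omit $c^{X}_{k,n}$ from (1). This does not affect (3) or (4), because $\sum_l|P'_{k,l}(t)|\le\sqrt{k/\varphi(t)}$ gives
$$c^X_{k,n}(\hat u)=\sum_l n^{-1}\lceil nl/k\rceil P'_{k,l}(\hat u)=1+O_p(1/N).\tag{6}$$
Theorems 3.1 and 3.2 also cover the mean of the Bernstein conditional distribution estimator of (Janssen, Swanepoel, and Veraverbeke 2016); see the end of Section 6.2. ■

## 4 Examples

**Normal model.** Let $(Y,\boldsymbol X)$ be nondegenerate normal, with $Y$ standard and residual variance $s^2<1$. With $y=Q(t)$,
$$c(t,\boldsymbol v)=c^{\boldsymbol X}(\boldsymbol v)\,s^{-1}\exp\{y^2/2-(y-\mu(\boldsymbol v))^2/(2s^2)\}.$$
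This density is unbounded on the unit cube. For $\boldsymbol v$ in a compact subset of $(0,1)^d$, however, $c$ and $\varphi|c_0|$ are at most a multiple of $\varphi^{\delta}$ for some $\delta\in(0,1)$. Hence (A.3) and (A.4) hold at every $\boldsymbol x$.

**A singular model.** Let $X$ be standard normal and $Y=\xi X$, where $\xi$ is an independent nondegenerate random sign. There is no joint copula density, but Theorem 3.2 applies. Take $k=n$, which corresponds to the empirical beta copula of (Segers, Sibuya, and Tsukahara 2017). Then $n^{1/4}\{\hat m_n(x)-m(x)\}\to\mathcal N(0,\tau^2(x))$ in distribution for almost every $x$.

The same conclusion holds for every pair $(Y,X)$ covered by Theorem 3.2 whose regression function is monotone, since $\mu$ is then differentiable almost everywhere.

## 5 Conclusion

Under the conditions of Theorem 3.1 or 3.2, the Bernstein copula regression estimator needs no sample splitting. Estimating the marginals and reusing the responses have no first-order effect on its fluctuations. The results are pointwise and concern deterministic degrees. We do not claim that the lower bound on $k$ in Theorem 3.2 is optimal for $d\ge2$.

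# Appendix

## 6 Auxiliary lemmas and proofs

Throughout, $k\ge4$. The sign $\lesssim$ hides constants that do not depend on $n$ or on the degree, and $\delta>0$ is a small constant that may change from line to line. We often omit the argument $\boldsymbol x$, and we drop the index $j$ for a generic observation. When a proof distinguishes ranges of $k$, we pass to subsequences that stay in one range.

### 6.1 Auxiliary lemmas

Define
$$h(s)=h_k(s)=\sqrt{\varphi(s)/k}+1/k,\qquad \bar K(s,t)=\frac1{h(s)}\Big(1+\frac{|t-s|}{h(s)}\Big)^{-9}.$$
Let $J(s,\rho)$ be the number of points $l/k$, $1\le l\le k-1$, within distance $\rho$ of $s$. The integral of $J(\cdot,\rho)$ over any interval of length $1/k$ is at most $2\rho$. From $|h(t)-h(s)|\le\sqrt{|t-s|/k}$ we get
$$h(t)\le h(s)\big\{1+\sqrt{|t-s|/h(s)}\big\},\qquad \tfrac13h(s)\le h(t)\le2h(s)\ \text{ if }|t-s|\le h(s).\tag{7}$$
By (2), $K(\cdot,t)$ is a step function with jump $-P'_{k,l}(t)$ at $l/k$.

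**Lemma 1.**

1. *Uniformly in $s$ and $t$,*
$$K(s,t)+h(s)|\partial_tK(s,t)|+kh(s)|P'_{k,\lfloor ks\rfloor}(t)|\lesssim h(s)^{-1}e^{-\delta|t-s|/h(s)}.$$
2. *If $\eta\le1/8$, $|s'-s|\le\eta h(s)$ and $|t'-t|\le\eta h(t)$, then*
$$|K(s',t')-K(s,t)|\lesssim\Big\{\eta+\frac{J(s,\eta h(s))}{kh(s)}\Big\}\bar K(s,t).$$
3. *Uniformly for $t$ in a compact subset of $(0,1)$, part 1 holds with $k^{-1/2}$ in place of $h(s)$. Moreover, with $y=\sqrt k(s-t)$ and $\nu_t$ the $\mathcal N(0,\varphi(t))$ density,*
$$|K(s,t)-\sqrt k\,\nu_t(y)|\lesssim e^{-\delta|y|}.$$

*Proof.* 1. For a degree $\kappa$, put $q=l/\kappa$ and $z=|t-q|/h_\kappa(q)$. Stirling's formula gives $\kappa P_{\kappa,l}(q)\lesssim1/h_\kappa(q)$. Also
$$\log\frac{P_{\kappa,l}(q)}{P_{\kappa,l}(t)}=\kappa\int_q^t\frac{r-q}{\varphi(r)}\,dr\ge\frac{\kappa(t-q)^2}{2\{\varphi(q)+|t-q|\}}\ge\frac{z^2}{2(1+z)}\ge\frac{z-1}2.$$
Hence $\kappa P_{\kappa,l}(t)\lesssim h_\kappa(q)^{-1}e^{-z/2}$. For $0<l<\kappa$ we have $\varphi(q)\asymp\kappa h_\kappa(q)^2$ and
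$$P'_{\kappa,l}(t)=\frac{q-t}{\varphi(q)}(\kappa-1)P_{\kappa-2,l-1}(t).$$
At the ends, $P'_{\kappa,0}=-\kappa P_{\kappa-1,0}$ and $P'_{\kappa,\kappa}=\kappa P_{\kappa-1,\kappa-1}$. Changing the degree by $O(1)$ and the argument by $O(1/\kappa)$ changes $h_\kappa$ by a bounded factor. Therefore $\kappa|P'_{\kappa,l}(t)|\lesssim h_\kappa(q)^{-2}e^{-\delta z}$. Now take $\kappa=k-1$ and $\kappa=k$.

2. Let $z=|t-s|/h(s)$. By (7), $|t'-t|\le\eta h(s)(1+\sqrt z)$. So every point between $t$ and $t'$ is at distance at least $(z/2-1)h(s)$ from every point between $s$ and $s'$. Move $t$ to $t'$ using the derivative bound. Then move $s$ to $s'$, which crosses at most $J(s,\eta h(s))$ jumps, each of size $\lesssim k^{-1}h(s)^{-2}e^{-\delta z}$.

3. We have $h\le2k^{-1/2}$. Also $h(s)\gtrsim k^{-1/2}$ unless $|t-s|$ is bounded away from zero, and in that case the exponential absorbs any power of $k$. This proves the first claim. For $|y|\le k^{1/6}$, the de Moivre–Laplace expansion (Feller 1968, Chapter VII) gives
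$$K(s,t)=\sqrt k\,\nu_t(y)\{1+O((1+|y|^3)k^{-1/2})\}.$$
For larger $|y|$, both $K(s,t)$ and $\sqrt k\,\nu_t(y)$ are $\lesssim\sqrt ke^{-\delta|y|}\lesssim e^{-\delta|y|/2}$. ■

We measure the local oscillation of the quantile function by
$$\Omega_k(s)=\Big(\int_0^1\{Q(t)-Q(s)\}^2\bar K(s,t)\,dt\Big)^{1/2}.$$
By Lemma 1 and the Cauchy–Schwarz inequality, $|g_k-Q|\lesssim\Omega_k$. The next lemma uses only monotonicity and moments.

**Lemma 2.** *Let $\mathbb E|Y|^p<\infty$ with $p\ge2$, and let $0\le a<1/2$.*

1. *If $|t-s|\le h(s)$, then $|Q(t)-Q(s)|\lesssim\{1+(k\varphi(t))^{-1/2}\}\Omega_k(s)$.*
2. *$\int_0^1\varphi^{-a}\Omega_k\lesssim(k^{-1/2}+k^{a+1/p-1})\log k$.*
3. *For $\eta\le1/8$,*
$$\int_0^1\frac{J(s,\eta h(s))}{kh(s)}\varphi(s)^{-a}\Omega_k(s)\,ds\lesssim\eta\int_0^1\varphi^{-a}\Omega_k.$$

*Proof.* 1. By symmetry take $t\ge s$, and put $\lambda=\min\{h(s),\varphi(t)\}$. Integrating over $[t,t+\lambda]$ and using monotonicity gives $\Omega_k(s)^2\gtrsim\{Q(t)-Q(s)\}^2\lambda/h(s)$. The claim follows because $h(s)\le3h(t)\lesssim\varphi(t)+1/k$.

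2. Put $\psi(s,r)=(1+|s-r|/h(r))^{-2}$. By (7), $(1+|s-r|/h(s))^{-4}\lesssim\psi(s,r)$. We also have
$$\int_0^1\varphi(s)^{-a}\psi(s,r)\,ds\lesssim h(r)\varphi(r)^{-a}.\tag{8}$$
This is clear for the part where $\varphi(s)\ge\varphi(r)/2$. On the rest, $|s-r|\ge\varphi(r)/2$, so $\psi\le2h(r)/\varphi(r)$, while the integral of $\varphi^{-a}$ there is $\lesssim\varphi(r)^{1-a}$.

Let $I=[1/k,1-1/k]$. Write $Q=Q_1+Q_2$, where $Q_1(t)$ is the value of $Q$ at the point of $I$ nearest to $t$. Monotonicity and Hölder's inequality give
$$|Q|\lesssim\varphi^{-1/p},\qquad |Q_2|\lesssim\varphi^{-1/p}\mathbb 1_{I^c},\qquad \int Q_2^2\lesssim k^{2/p-1}.$$
For $Q_1$, apply Minkowski's integral inequality to the bound
$$|Q_1(t)-Q_1(s)|\le\int_I\mathbb 1(|r-s|\le|t-s|)\,dQ(r).$$
For $Q_2$, use $\bar K(s,t)\lesssim k\,\psi(s,1/k)^2$ for $t\le1/k$, and the mirror bound near $1$. Together these give
$$\Omega_k(s)\lesssim\int_I\psi(s,r)\,dQ(r)+|Q_2(s)|+k^{1/p}\{\psi(s,1/k)+\psi(s,1-1/k)\}.$$
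By (8),
$$\int\varphi^{-a}\Omega_k\lesssim k^{-1/2}\int_I\varphi^{1/2-a}\,dQ+k^{a+1/p-1}.$$
Split $I$ into $O(\log k)$ pieces on which $\varphi\asymp2^{-j}$. Each contributes $\lesssim2^{-j(1/2-a-1/p)}\lesssim1+k^{a+1/p-1/2}$ to the last integral.

3. The integrand vanishes outside the intervals $I_l=\{s:|s-l/k|\le1/(2k)\}$, $1\le l\le k-1$. For $s,s'\in I_l$ we have $\varphi(s)\asymp\varphi(s')\gtrsim1/k$, $h(s)\asymp h(s')$ and $\bar K(s,\cdot)\asymp\bar K(s',\cdot)$. By part 1,
$$\Omega_k(s)\lesssim\Omega_k(s')+|Q(s)-Q(s')|\lesssim\Omega_k(s').$$
It remains to use $\int_{I_l}J(s,\eta h(s))\,ds\lesssim\eta h(l/k)$ and to sum over $l$. ■

Next we consider averages localized at $\boldsymbol u$. Put
$$z(\boldsymbol v)=\sqrt k\,|\boldsymbol v-\boldsymbol u|,\qquad \bar W(\boldsymbol v)=k^{d/2}\{1+z(\boldsymbol v)\}^{-d-3},\qquad \mathcal M_k[Z]=\mathbb E[\bar W(\boldsymbol V)Z].$$
Write $z_j=z(\boldsymbol V_j)$ and $\bar W_j=\bar W(\boldsymbol V_j)$. We work in two settings.

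- *Setting I:* (A.1) and (A.3)(i)–(ii) hold.
- *Setting II:* (A.1) holds, $\mathbb E|Y|^p<\infty$ for some $p>2$, and $\boldsymbol x$ lies in the set $\mathcal X$ constructed in the next proof. Here we put $\gamma=0$.

**Lemma 3.** *In both settings $c^{\boldsymbol X}(\boldsymbol u)>0$, and the following hold as $k\to\infty$.*

1. *$\int_{[0,1]^d}\bar W(\boldsymbol v)|c^{\boldsymbol X}(\boldsymbol v)-c^{\boldsymbol X}(\boldsymbol u)|\,d\boldsymbol v\to0$.*
2. *$\mathcal M_k\big[\{\mu(\boldsymbol V)-\mu(\boldsymbol u)\}^2+|\sigma^2(\boldsymbol V)-\sigma^2(\boldsymbol u)|+\{g_k(U)-Y\}^2\big]\to0$.*
3. *$\lim_{M\to\infty}\limsup_k\mathcal M_k[\varepsilon^2\mathbb 1(|\varepsilon|>M)]=0$.*
4. *$\mathcal M_k[\varphi(U)^{-3/4}]\lesssim1$. For $a\in\{0,1/4\}$, uniformly in $k,\kappa\ge4$,*
$$\mathcal M_k[\varphi(U)^{-a}\Omega_\kappa(U)]\lesssim\kappa^{a+\gamma-1/2}\log^3\kappa.$$
5. *In Setting II, $\mathcal M_k[\varphi(U)^{-1/4}\Omega_k(U)]=o(k^{-1/4})$.*

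*Proof.* By Lemma 1, $g_k\to Q$ at the continuity points of $Q$, and $\sup_k|g_k|$ is at most a multiple of the Hardy–Littlewood maximal function of $Q$. The maximal operator is bounded on $L^2(|t|^{-\gamma}dt)$ for $0\le\gamma<1$ (Muckenhoupt 1972). Hence
$$\int_0^1\sup_k(g_k-Q)^2\varphi^{-\gamma}<\infty.\tag{9}$$

*Setting I.* By dominated convergence, $c^{\boldsymbol X}$, $\mu$ and $\sigma^2$ are continuous at $\boldsymbol u$. Shrink $B$ so that they and $1/c^{\boldsymbol X}$ are bounded on $B$. Outside $B$ we have $\bar W\lesssim k^{-3/2}$. Therefore, for every $f\ge0$,
$$\mathcal M_k[f(U)]\lesssim\int_0^1f\varphi^{-\gamma}.\tag{10}$$
Part 1 and the first two terms of part 2 follow from continuity. The third term follows from (9), (10) and dominated convergence. Part 3 follows from (10), since $|\varepsilon|\le|Y|+O(1)$ when $\boldsymbol V\in B$, and the contribution of $B^c$ tends to zero. Part 4 follows from (10) and Lemma 2 with $p=2$ and exponent $a+\gamma<1/2$.

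*Setting II.* We use the Lebesgue differentiation theorem for integrable, radially decreasing kernels (Stein and Weiss 1971, Theorem I.1.25). It gives part 1 for almost every $\boldsymbol u$. For each integrable $Z$, it also shows that $\mathcal M_k[Z]$ converges to a fixed multiple of $c^{\boldsymbol X}(\boldsymbol u)\mathbb E(Z\mid\boldsymbol V=\boldsymbol u)$ for almost every $\boldsymbol u$.

Let $r_a(k)$ be the bound in Lemma 2(2). Apply this fact to the following integrable variables, where $q\in\mathbb Q$ and $M\ge4$ is an integer:
$$\{\mu(\boldsymbol V)-q\}^2,\quad|\sigma^2(\boldsymbol V)-q|,\quad\sup_{\kappa\ge M}\{g_\kappa(U)-Y\}^2,\quad\varepsilon^2\mathbb 1(|\varepsilon|>M),\quad\varphi(U)^{-3/4},$$
$$H=\sum_{a\in\{0,1/4\}}\sum_{j\ge2}\frac{\varphi(U)^{-a}\Omega_{2^j}(U)}{j^2\,r_a(2^j)}.$$
The conditional expectations of the third and fourth variables tend to zero almost surely as $M\to\infty$. Let $\mathcal X$ consist of the $\boldsymbol x$ for which $\boldsymbol u\in(0,1)^d$ is a Lebesgue point of $c^{\boldsymbol X}$ with $c^{\boldsymbol X}(\boldsymbol u)>0$, and lies in none of these countably many exceptional sets. Then $\mathbb P(\boldsymbol X\in\mathcal X)=1$.

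Parts 2 and 3 follow on letting $q$ approach $\mu(\boldsymbol u)$ or $\sigma^2(\boldsymbol u)$, and $M\to\infty$. Since $\Omega_\kappa\asymp\Omega_{2^j}$ for $2^j\le\kappa<2^{j+1}$, we have
$$\varphi(U)^{-a}\Omega_\kappa(U)\lesssim H\,r_a(\kappa)\log^2\kappa.$$
This gives part 4. It also gives part 5, because $p>2$. ■

By Lemma 1(3), $W\lesssim\bar W$ and $W^2\lesssim k^{d/2}\bar W$. Since $\int W=1$, Lemma 3 yields
$$\mathbb EW(\boldsymbol V)\to c^{\boldsymbol X}(\boldsymbol u),\qquad m_k\to m.\tag{11}$$

Let $G$ be the empirical distribution function of $n$ independent uniform variables. The maximal inequality for VC classes (van der Vaart and Wellner 1996, Theorem 2.14.1) gives, for $|f|\le1$ and any interval $I$,
$$\mathbb E\sup_{I'\subset I}\Big|\int_{I'}f\,dG-\int_{I'}f(v)\,dv\Big|^2\lesssim|I|/n.$$
Here $I'$ ranges over intervals and the constant is absolute. Summing over $I=\{v:|v-u|\le2^jk^{-1/2}\}$, $j\ge0$, we get, for fixed $u$ and deterministic $f$ that may depend on $n$,
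$$\sup_v\frac{|\int_u^vf\,dG-\int_u^vf(r)\,dr|}{|v-u|+k^{-1/2}}=O_p(k^{1/4}n^{-1/2}).\tag{12}$$

Now let $G_0$ be the empirical distribution function of the $U_i$. Thus $F_{n0}(Y_i)=G_0(U_i)$ and $\hat U_i=G_0(U_i-)$ almost surely. With $\eta_\kappa=\sqrt{\kappa/n}\,\log\kappa$, the event
$$\mathcal E_\kappa=\{|G_0(t)-t|\le\eta_\kappa h_\kappa(t)\text{ for all }t\}\tag{13}$$
has probability $1-O(1/\log\kappa)$. To see this, cover $[0,1/2]$ by $[0,1/\kappa]$ and $O(\log\kappa)$ dyadic intervals. On a piece with right endpoint $\rho$ we have $h_\kappa^2\gtrsim\rho/\kappa$. By Chebyshev's inequality, the bound fails on that piece with probability $\lesssim\log^{-2}\kappa$. The interval $[1/2,1]$ is symmetric. Both (12) and (13) extend to left limits.

**Lemma 4.** *Under (A.2), uniformly in $j$,*
$$W_j+\hat W_j\le O_p(1)\,k^{d/2}e^{-\delta z_j},\qquad|\hat W_j-W_j|\le O_p(k^{-1/2}+N^{-1/2})\,\bar W_j.$$

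*Proof.* Put $y=\sqrt k(V_{jr}-u_r)$ and $\hat y=\sqrt k(\hat V_{jr}-\hat u_r)$. Since $k^{1/4}n^{-1/2}\le N^{-1/2}\to0$, (12) gives $|\hat y-y|\le O_p(N^{-1/2})(1+|y|)$ uniformly in $j$. Also $\hat u_r-u_r=O_p(n^{-1/2})$. Lemma 1(3) and the mean value theorem for $(t,y)\mapsto\nu_t(y)$ give
$$|K(\hat V_{jr},\hat u_r)-K(V_{jr},u_r)|\le O_p(k^{-1/2}+N^{-1/2})\sqrt k\,e^{-\delta|y|}.$$
As $K(V_{jr},u_r)\lesssim\sqrt ke^{-\delta|y|}$, both claims follow by multiplying over $r$. ■

In Sections 6.2–6.4 we assume (A.2). In Setting II we also assume $N=O(k)$, which is the condition $n^{2/(d+2)}=O(k)$. We use the decomposition
$$\Big(\frac1n\sum_j\hat W_j\Big)(\hat m_n-m_k)=T_1+T_2+T_3,\tag{14}$$
where
$$\begin{aligned}T_1&=\frac1n\sum_j\hat W_j\{\hat g(\hat U_j)-g_k(U_j)\},\\T_2&=\frac1n\sum_j(\hat W_j-W_j)\{g_k(U_j)-m_k\},\\T_3&=\frac1n\sum_jW_j\{g_k(U_j)-m_k\}.\end{aligned}$$
The variance of $n^{-1}\sum_jW_j$ is $O(1/N)$. By (11) and Lemma 4, the first factor in (14) tends to $c^{\boldsymbol X}(\boldsymbol u)$ in probability.

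### 6.2 Asymptotic negligibility of $T_1$

We show that $T_1=o_p(N^{-1/2})$ in both settings.

**The total mass of the response weights.** Put $S_j=n^{-1}\sum_{i=1}^nK(\hat U_j,i/n)$. This is a Riemann sum of a unimodal density, so
$$|S_j-1|\le\frac2n\sup_tK(\hat U_j,t)\lesssim\frac1{nh(\hat U_j)}.$$
If $\hat U_j=0$, the density is decreasing and $S_j\le1$, so $|S_j-1|\lesssim\min(1,k/n)\le\sqrt{k/n}$. In every case,
$$|S_j-1|\lesssim\sqrt k\,n^{-1}\max\{\varphi(\hat U_j),1/n\}^{-1/2}.$$
Represent the order statistics $U_{(i)}$ by normalized sums of exponential variables. The strong law then shows that $\max_inU_{(i)}/i$ and $\max_in(1-U_{(i)})/(n-i+1)$ are $O_p(1)$. Since $\sqrt k/n\le1/N$, we obtain $|S_j-1|\le O_p(N^{-1})\varphi(U_j)^{-1/2}$ uniformly in $j$.

We claim that, for deterministic $f=f_n\ge0$ with $\mathcal M_k[\varphi(U)^{-1/4}f(U)]=O(1)$,
$$\frac1n\sum_j\hat W_j|S_j-1|f(U_j)=o_p(N^{-1/2}).\tag{15}$$
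By Lemma 4, $\sqrt N$ times the left side is at most $O_p(1)R$, where
$$R=N^{-3/2}\sum_je^{-\delta z_j}\varphi(U_j)^{-1/2}f(U_j).$$
The map $x\mapsto x^{3/4}$ is subadditive, and $\varphi^{-3/8}f^{3/4}\le\varphi^{-1/4}f+\varphi^{-3/4}$. Hence
$$\mathbb ER^{3/4}\lesssim N^{-1/8}\mathcal M_k[\varphi(U)^{-1/4}f(U)+\varphi(U)^{-3/4}]\to0,$$
which proves (15). The choice $f=|Q|\lesssim\varphi^{-1/2}$ is allowed, by Lemma 3(4).

**Case 1: $k\le n/\log^3n$.** Here $\eta=\eta_k\to0$. Write
$$\hat g(\hat U_j)-g_k(U_j)=A_{1j}+A_{2j}+(S_j-1)Y_j,$$
where
$$\begin{aligned}A_{1j}&=\frac1n\sum_i(Y_i-Y_j)\{K(\hat U_j,G_0(U_i))-K(U_j,U_i)\},\\A_{2j}&=\frac1n\sum_i(Y_i-Y_j)K(U_j,U_i)-\int_0^1\{Q(t)-Y_j\}K(U_j,t)\,dt.\end{aligned}$$
The contribution of $(S_j-1)Y_j$ is negligible by (15).

Given $(U_j,\boldsymbol V_j)$, the variable $A_{2j}$ has mean $O(\Omega_k(U_j)/n)$. Its conditional variance is $\lesssim(k/n)\Omega_k(U_j)^2$, because $K\le k$. On $\mathcal E_k$, Lemma 1(2) gives
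$$|A_{1j}|\lesssim\Big\{\eta+\frac{J(U_j,\eta h(U_j))}{kh(U_j)}\Big\}\frac1n\sum_i|Y_i-Y_j|\bar K(U_j,U_i).$$
The last average has conditional mean at most $\Omega_k(U_j)$. Therefore
$$\mathbb E\big[\mathbb 1_{\mathcal E_k}\bar W_j(|A_{1j}|+|A_{2j}|)\big]\lesssim\eta\,\mathcal M_k[\Omega_k(U)]+\mathcal M_k\Big[\frac{J(U,\eta h(U))}{kh(U)}\Omega_k(U)\Big].$$
By Lemma 3(4), the first term is $\lesssim n^{-1/2}k^\gamma\log^4k$. This is $o(N^{-1/2})$ since $\gamma<1/4$.

In Setting I, the second term has the same bound, by (10) and Lemma 2. In Setting II, use $J\le2\eta kh+1$ and $1/(kh)\le(k\varphi)^{-1/4}$. By Lemma 3(5), the second term is then at most twice the first plus $o(k^{-1/2})$. This is $o(N^{-1/2})$ since $N=O(k)$. As $\hat W_j\le O_p(1)\bar W_j$ and $\mathbb P(\mathcal E_k)\to1$, Case 1 is proved.

**Case 2: $k>n/\log^3n$.** Now $N\le n^{1/2}\log^{3/2}n$ and $k=o(n^2)$. We compare $\hat g(\hat U_j)$ directly with $Y_j$. Let $\kappa=\lfloor n/\log^7n\rfloor$, so that $\eta_\kappa\to0$ and $h_k\le h_\kappa/\log^2n$. We work on the event
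$$\mathcal E_\kappa\cap\{\min_i\varphi(U_i)\ge1/(n\log n)\}.$$
Its probability tends to one, and on it $\max_i|Y_i|\lesssim\sqrt{n\log n}$.

If $|U_i-U_j|>h_\kappa(U_j)$, then by (7), for large $n$,
$$|G_0(U_i)-\hat U_j|\ge\tfrac12h_\kappa(U_j)\ge\tfrac14h_k(\hat U_j)\log^2n.$$
For these $i$, Lemma 1 gives $K(\hat U_j,G_0(U_i))\lesssim n^2e^{-\delta\log^2n}$. For the other $i$, Lemma 2(1) with degree $\kappa$ gives $|Y_i-Y_j|\lesssim D(U_j)$, where $D=\Omega_\kappa\log^4n$. Consequently,
$$|\hat g(\hat U_j)-g_k(U_j)|\lesssim D(U_j)+\Omega_k(U_j)+n^{-1}+|S_j-1|\{D(U_j)+|Y_j|\}.$$
By Lemma 3(4), $\mathcal M_k[D(U)+\Omega_k(U)+n^{-1}]$ is at most $n^{\gamma-1/2}$ times a power of $\log n$, and so it is $o(N^{-1/2})$. Likewise $\mathcal M_k[\varphi(U)^{-1/4}D(U)]$ is at most $n^{\gamma-1/4}$ times a power of $\log n$, and so it tends to zero. Thus (15) applies to the last term, and Case 2 is proved. ■

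For the variant in Remark 3, $K(s,G_0(U_i))$ is replaced in $\hat g$ by the average of $K(s,\cdot)$ over $[G_0(U_i-),G_0(U_i)]$. Every point of that interval satisfies the displacement bound in (13), and the total mass $S_j$ is now $1$. The proof above therefore applies, and $T_2$ and $T_3$ are unchanged.

### 6.3 Asymptotic negligibility of $T_2$

Put $\mu_k(\boldsymbol v)=\mathbb E\{g_k(U)\mid\boldsymbol V=\boldsymbol v\}$. Write $T_2=T_{21}+T_{22}$, where
$$T_{21}=\frac1n\sum_j(\hat W_j-W_j)\{g_k(U_j)-\mu_k(\boldsymbol V_j)\},\qquad T_{22}=\frac1n\sum_j(\hat W_j-W_j)\{\mu_k(\boldsymbol V_j)-m_k\}.$$
Given all the covariates, $T_{21}$ is a sum of independent centered terms. By Lemma 4, its conditional variance is at most
$$o_p(N^{-1})\,\frac1n\sum_j\bar W_j\,\mathbb E\{g_k(U_j)^2\mid\boldsymbol V_j\}.$$
Lemma 3 gives $\mathcal M_k[g_k(U)^2]=O(1)$, so $T_{21}=o_p(N^{-1/2})$.

Lemma 3(2) and (11) give $\mathcal M_k[|\mu_k(\boldsymbol V)-m_k|]\to0$. By Lemma 4, $T_{22}=o_p(k^{-1/2}+N^{-1/2})$. This suffices whenever $N=O(k)$.

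It remains to treat $k\le N$ under (A.3). In this case $k\le n^{2/3}$. Let $\rho_k=k^{-1/4}$ if $d=1$, and $\rho_k=1$ otherwise. We claim that, uniformly in $\boldsymbol v$,
$$|\mu_k(\boldsymbol v)-\mu(\boldsymbol u)|\le o(\rho_k)\{1+z(\boldsymbol v)\}^2.\tag{16}$$
On $B$, Lemma 2 gives $|\mu_k-\mu|\lesssim\int\varphi^{-\gamma}\Omega_k=o(k^{-1/4})$. Also on $B$, $|\mu(\boldsymbol v)-\mu(\boldsymbol u)|\le o(\rho_k)\{1+z(\boldsymbol v)\}$. This follows from boundedness of $\mu$, together with continuity at $\boldsymbol u$ if $d\ge2$ and with (A.3)(iii) if $d=1$. Outside $B$, we have $z^2\gtrsim k$ and $|\mu_k|\le\sup|g_k|\le(k\,\mathbb EY^2)^{1/2}$. This proves (16).

For every $\rho>0$ and every coordinate $r$,
$$\mathcal M_k[\{1+z(\boldsymbol V)\}^2]\lesssim1,\qquad\mathcal M_k[\{1+z(\boldsymbol V)\}^2J(V_r,\rho)]\lesssim k\rho.\tag{17}$$
Indeed, $c^{\boldsymbol X}$ is bounded on $B$, while $k^{d/2}(1+z)^{-d-1}$ has bounded integral and changes by a bounded factor when $v_r$ moves by $1/k$. Outside $B$ this function is bounded, and $V_r$ is uniform. Since $m_k=\mathbb E[W(\boldsymbol V)\mu_k(\boldsymbol V)]/\mathbb EW(\boldsymbol V)$, we get $m_k-\mu(\boldsymbol u)=o(\rho_k)$. So (16) also holds with $m_k$ in place of $\mu(\boldsymbol u)$.

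Fix $M$, and consider the event on which the empirical distribution function of each coordinate of $\boldsymbol V$ is within $Mn^{-1/2}$ of the identity. Its probability is arbitrarily close to one for large $M$, uniformly in $n$. On this event, Lemma 1(3) gives, for large $n$,
$$|\hat W_j-W_j|\lesssim\bar W_j\sum_{r=1}^d\big\{M\sqrt{k/n}+k^{-1/2}J(V_{jr},Mn^{-1/2})\big\}.$$
With (16) and (17), this yields $T_{22}=o_p(\rho_k\sqrt{k/n})=o_p(N^{-1/2})$. ■

### 6.4 Asymptotic representation of $T_3$

The difference $T_3-n^{-1}\sum_jW_j\varepsilon_j$ is an average of i.i.d. centered variables. By Lemma 3(2) and (11), its variance is
$$\lesssim N^{-1}\mathcal M_k\big[\{g_k(U)-Y\}^2+\{\mu(\boldsymbol V)-m_k\}^2\big]=o(N^{-1}).$$
Together with (14) and Sections 6.2 and 6.3, this proves (3).

By Lemma 1(3),
$$k^{-d/2}\int W^2\to\prod_r\int\nu_{u_r}^2=\prod_r\{4\pi\varphi(u_r)\}^{-1/2}.$$
Parts 1 and 2 of Lemma 3 then show that the variance of $\sqrt N\,n^{-1}\sum_jW_j\varepsilon_j$ tends to $c^{\boldsymbol X}(\boldsymbol u)^2\tau^2$. Each summand has absolute value $\lesssim N^{-1/2}|\varepsilon_j|$. Hence, for each fixed threshold, the Lindeberg sum is $\lesssim\mathcal M_k[\varepsilon^2\mathbb 1(|\varepsilon|>\delta\sqrt N)]$ for some $\delta>0$. This tends to zero by Lemma 3(3). So (4) holds in Theorems 3.1 and 3.2.

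For the last claim of Theorem 3.2, use
$$|m_k-m|\lesssim\mathcal M_k[\Omega_k(U)]+\mathcal M_k[|\mu(\boldsymbol V)-\mu(\boldsymbol u)|].$$
The first term is $O(k^{-1/2}\log^3k)$. The second is $\lesssim k^{-1/2}\mathcal M_k[z(\boldsymbol V)]+k^{-3/2}$. Here $\mathcal M_k[z(\boldsymbol V)]=O(1)$, because $\boldsymbol u$ is a Lebesgue point of $c^{\boldsymbol X}$ and $(1+|\cdot|)^{-d-2}$ is integrable. Hence $\sqrt N(m_k-m)\to0$ when $N\log^6k=o(k)$. ■

### 6.5 Asymptotic bias

Assume (A.1), (A.3) and (A.4). Let $\boldsymbol\zeta$ have density $W$. Its coordinates are independent, and $k\zeta_r$ is a binomial $(k-1,u_r)$ variable plus an independent uniform one. Thus
$$\mathbb E(\zeta_r-u_r)=\frac{1/2-u_r}k,\qquad\mathbb E(\zeta_r-u_r)^2=\frac{\varphi(u_r)}k+O(k^{-2}),\qquad\mathbb E|\boldsymbol\zeta-\boldsymbol u|^4=O(k^{-2}).$$
Outside $B$, $W\lesssim e^{-\delta\sqrt k}$. Also $\mathbb E|g_k(U)|\le\mathbb E|Y|$. Therefore
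$$(m_k-m)\,\mathbb EW(\boldsymbol V)=\mathbb E\big[\mathbb 1_B(\boldsymbol\zeta)c^{\boldsymbol X}(\boldsymbol\zeta)\{\mu(\boldsymbol\zeta)-\mu(\boldsymbol u)\}\big]+\mathbb E[\mathbb 1_B(\boldsymbol\zeta)R_k(\boldsymbol\zeta)]+o(1/k),$$
where $R_k(\boldsymbol v)=\int_0^1(g_k-Q)(t)c(t,\boldsymbol v)\,dt$. By Taylor's formula, the first expectation equals $c^{\boldsymbol X}(\boldsymbol u)/k$ times the sum over $r$ in (5), up to $o(1/k)$.

Let $\Gamma_{\boldsymbol v}(t)=\int_0^tc(s,\boldsymbol v)\,ds$, and let $\mathcal B_k\Gamma=\sum_l\Gamma(l/k)P_{k,l}$ be the Bernstein operator. By (2), $\int g_k\,d\Gamma_{\boldsymbol v}=\int Q\,d(\mathcal B_k\Gamma_{\boldsymbol v})$. The measures $d\Gamma_{\boldsymbol v}$ and $d(\mathcal B_k\Gamma_{\boldsymbol v})$ have equal mass, so integration by parts gives
$$R_k(\boldsymbol v)=-\int_{0<F_0<1}(\mathcal B_k\Gamma_{\boldsymbol v}-\Gamma_{\boldsymbol v})(F_0(y))\,dy.$$
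For $s<r<t$, concavity gives $\omega(r)/(1-r)\le\omega(t)/(1-t)$, and also $(r-s)/r\le(t-s)/t$. With the symmetric case, this shows that for $r$ between $s$ and $t$,
$$|r-s|\,\omega(r)/\varphi(r)\le|t-s|\,\omega(t)/\varphi(t).$$
So the first-order Taylor remainder of $\Gamma_{\boldsymbol v}$ at $t$ is at most $\omega(t)(s-t)^2/\varphi(t)$ in absolute value. Consequently $k|\mathcal B_k\Gamma_{\boldsymbol v}-\Gamma_{\boldsymbol v}|\le\omega$ for all $\boldsymbol v\in B$.

For fixed $t\in(0,1)$ and $\boldsymbol v_k\to\boldsymbol u$, a second-order expansion and the continuity of $c_0$ give Voronovskaya's limit (Lorentz 1953):
$$k(\mathcal B_k\Gamma_{\boldsymbol v_k}-\Gamma_{\boldsymbol v_k})(t)\to\tfrac12\varphi(t)c_0(t,\boldsymbol u).$$
Thus $kR_k$ is uniformly bounded on $B$, and by dominated convergence
$$kR_k(\boldsymbol v_k)\to-\tfrac12\int_{0<F_0<1}\varphi(F_0(y))\,c_0(F_0(y),\boldsymbol u)\,dy.$$
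Since $\boldsymbol\zeta\to\boldsymbol u$ in probability, $k\,\mathbb E[\mathbb 1_B(\boldsymbol\zeta)R_k(\boldsymbol\zeta)]$ has the same limit. With (11), this proves (5) and completes the proof of Theorem 3.1. ■

### 6.6 Proof of Theorem 3.3

**Part 1.** If $k\ne o(n^{2/d})$, then $N$ is bounded along a subsequence. We have $\hat m_n\ge0$, and $m_k$ is bounded by (11), which does not use $N\to\infty$. Along that subsequence, $\sqrt N(\hat m_n-m_k)$ is bounded below by a constant. It therefore has no nondegenerate normal limit.

**Part 2.** Pass to a subsequence with $k=o(n^{2/3})$, that is, $k=o(N)$.

*Step 1: reduction to a linear statistic.* Call a continuous real function $f$ on $[0,1]$ admissible if $\int f=0$ and $|f|\le1/2$. Let $(Y,X)=(U,V)$ have density $1+(2t-1)f(v)$. Setting I then holds at every $u\in(0,1)$. Here $g_k(s)=(\lfloor ks\rfloor+1)/(k+1)$, so
$$\mu_k(v)=\frac12+\frac{k-1}{6k}f(v).$$
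Put $L_n(f)=n^{-1}\sum_j\hat W_jf(V_j)$. A conditional variance bound, as for $T_{21}$, gives $n^{-1}\sum_j\hat W_j\{g_k(U_j)-\mu_k(V_j)\}=O_p(N^{-1/2})$. With Section 6.2 and (6),
$$\hat m_n=\frac12+\frac{k-1}{6k}L_n(f)+O_p(N^{-1/2}).$$
Let $L_n'$ be computed from an independent uniform sample, and put $Z_n(f)=\sqrt N\{L_n(f)-L_n'(f)\}$. If some centering makes $\sqrt N\hat m_n$ tight at $u$, then $Z_n(f)$ is tight at $u$. So it suffices to refute the following statement:

(∗) For every admissible $f$, the sequence $Z_n(f)$ is tight for almost every $u$.

Assume (∗). By (6) and linearity, it extends to all complex continuous $f$. Draw $u$ uniformly from $[1/4,3/4]$, independently of both samples. By dominated convergence, $Z_n(f)$ remains tight.

The $Z_n$ are thus pointwise bounded continuous linear maps from $C[0,1]$ into the space of random variables with convergence in probability. By the Banach–Steinhaus theorem (Rudin 1991, Theorems 2.4 and 2.6), such a family is uniformly bounded on bounded sets. Hence $Z_n(f_n)$ is tight for every uniformly bounded sequence $f_n$. We show that this fails for
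$$f_n(v)=e^{\mathrm i\theta kv},\qquad\theta=2\pi+k^{-1/2}.$$

*Step 2: evaluation of $L_n(f_n)$.* Fix $u\in[1/4,3/4]$. Let $G$ be the empirical distribution function of the $V_j$. Put $\Delta=\hat u-u$, $\xi_0=0$ and $\xi_l=G^{-1}(l/k)$ for $l\ge1$. By (2) and $\sum_lP'_{k,l}=0$,
$$L_n(f_n)=\sum_lP'_{k,l}(\hat u)\int_u^{\xi_l}f_n\,dG.$$
Put $w_l=|l/k-\hat u|+k^{-1/2}$. Since $|G(\xi_l)-l/k|\le1/n$, (12) with $f=1$ gives $|\xi_l-(l/k-\Delta)|\le O_p(N^{-1/2})w_l$, uniformly in $l$. Applying (12) to $f_n$ then gives
$$\Big|\int_u^{\xi_l}f_n\,dG-\int_u^{l/k-\Delta}f_n(v)\,dv\Big|\le O_p(N^{-1/2})\,w_l.$$
The identity $P'_{k,l}(t)=P_{k,l}(t)(l-kt)/\varphi(t)$ shows that $\sum_l|P'_{k,l}(\hat u)|w_l\le1+\varphi(\hat u)^{-1/2}$. Using (2) again,
$$L_n(f_n)=e^{-\mathrm i\theta k\Delta}\chi(\hat u)+O_p(N^{-1/2}),$$
where
$$\chi(t)=\int_0^1K(s,t)f_n(s)\,ds=\frac{e^{\mathrm i\theta}-1}{\mathrm i\theta}(1-t+te^{\mathrm i\theta})^{k-1}.$$
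From this formula, $|\chi(u)|\sim(2\pi)^{-1}k^{-1/2}e^{-\varphi(u)/2}$ and $\sup_{[0,1]}|\chi'|\lesssim1$. We may therefore replace $\chi(\hat u)$ by $\chi(u)$. With $\Delta'$ the analogue of $\Delta$ for the second sample,
$$|Z_n(f_n)|\ge\delta\sqrt{N/k}\,|\sin\Theta|-O_p(1),\qquad\Theta=\theta k(\Delta-\Delta')/2.$$

*Step 3: the phase fluctuates.* The variable $n(\Delta-\Delta')$ is the difference of two independent binomial $(n,u)$ variables. Put $\beta=\theta k/(2n)\to0$ and $r_n=\min(1,k/\sqrt n)$. Then
$$\mathbb E\sin^2\Theta=\tfrac12\big\{1-(1-4\varphi(u)\sin^2\beta)^n\big\}\gtrsim r_n^2,\qquad\mathbb E\sin^4\Theta\le\min(1,\mathbb E\Theta^4)\lesssim r_n^4.$$
By the Paley–Zygmund inequality, $\mathbb P(|\sin\Theta|\ge\delta r_n)\ge\delta$, with $\delta$ independent of $u\in[1/4,3/4]$. Finally,
$$\sqrt{N/k}\;r_n=\min\big(\sqrt{N/k},\,k^{1/4}\big)\to\infty.$$
So $\liminf_n\mathbb P(|Z_n(f_n)|>M)\ge\delta$ for every $M$ and every such $u$. By Fatou's lemma the same holds for random $u$. This contradicts Step 1, so (∗) is false. ■

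### 6.7 Proof of Corollary 3.4

The condition on $k$ means that $\sqrt N=O(k)$, so Theorem 3.1 gives the first limit. Apply that theorem with degrees $k$ and $2k$. The bias terms cancel, and with $W^*=2W^{(2k)}-W^{(k)}$,
$$\tilde m_n-m=\frac1{n\,c^{\boldsymbol X}(\boldsymbol u)}\sum_jW_j^*\varepsilon_j+o_p(N^{-1/2}).$$
Lemma 1(3) gives $k^{-d/2}\int W^{(k)}W^{(2k)}\to\prod_r\{3\pi\varphi(u_r)\}^{-1/2}$. Hence
$$k^{-d/2}\int(W^*)^2\to\lambda_d\prod_r\{4\pi\varphi(u_r)\}^{-1/2}.$$
Since $|W^*|\lesssim\bar W$, the argument of Section 6.4 shows that $\sqrt N(\tilde m_n-m)\to\mathcal N(0,\lambda_d\tau^2)$ in distribution.

Lindeberg's condition also implies convergence of the sum of squares:
$$\frac N{n^2c^{\boldsymbol X}(\boldsymbol u)^2}\sum_j(W_j^*\varepsilon_j)^2\to\lambda_d\tau^2\quad\text{in probability}.$$
By Lemma 4, uniformly in $j$,
$$n\big(2\pi_j^{(2k)}-\pi_j^{(k)}\big)=W_j^*/c^{\boldsymbol X}(\boldsymbol u)+o_p(1)\bar W_j.$$
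By Lemma 3 and the consistency of $\tilde m_n$,
$$\frac1n\sum_j\bar W_j\varepsilon_j^2=O_p(1),\qquad\frac1n\sum_j\bar W_j\{\mu(\boldsymbol V_j)-\tilde m_n\}^2=o_p(1).$$
Since $N\bar W_j/n\le1$, the triangle inequality in $\mathbb R^n$ gives $N\tilde s_n^2\to\lambda_d\tau^2$ in probability. Slutsky's lemma completes the proof. ■
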